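# Privacy Amplification via Iteration for the Newest Record: Nearly Tight Bounds for Unprojected Noisy SGD on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification via iteration protects a record with the noise injected after it is used, so it offers no gain to the newest record. Random stopping and shuffling spread this risk over the dataset but do not remove it. We prove that, when the iterates are not projected, the noise injected *before* a record is used also protects it.

Consider one pass of SGD in $\mathbb R^d$ over $n$ convex, $L$-Lipschitz, $\beta$-smooth losses, with learning rate $\eta\le1/\beta$, Gaussian noise of level $\sigma\le L$ and hidden intermediate updates. For every fixed Rényi order, the worst-case privacy loss of the $k$-th record from the end is

$$\min\left\{\frac{L^2}{k\sigma^2},\ \ \frac{L^2}{\sigma^2}\Big(\frac1n+\eta\beta\Big)+\eta\beta\,\frac L\sigma\sqrt{\frac dn}\right\}$$

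up to a factor $O(\log^2 n)$. The dimension drops out whenever $d\sigma^2\le nL^2$. The upper bound fails if we restore the projection or drop convexity. As consequences, we find the smallest noise that protects all records, up to a logarithmic factor, and obtain new guarantees for several epochs in fixed or shuffled order. In the online setting with learning rates proportional to $t^{-1/2}$, the noise can decay like $t^{-1/4}\log t$ while every record keeps the same $(\epsilon,\delta)$ guarantee.

## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what the output of an algorithm reveals about one record. For iterative algorithms that release only their last iterate, Feldman et al. (2018) showed that later noisy steps amplify the privacy of earlier records. This guarantee is uneven: the first of $n$ records gains a factor $n$, and the last gains nothing. Since DP is a worst case over records, the last one determines the noise.

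Sordello, Bu and Dong (2021) asked how quickly the noise of projected noisy SGD (PNSGD) can be reduced as the dataset grows, when the data are shuffled or arrive online. For Gaussian noise they obtain a decay of order $1/\sqrt{\log n}$, and the newest record limits both of their results. Their shuffled bound satisfies $\delta\ge A/n$, where $A$ is the guarantee of a single step and tends to $1$ as the noise vanishes. Their online limit concerns a fixed record, while the bound for the record that has just arrived tends to $1$. In this paper we determine how private that record is once the projection is removed.

We first fix the definitions. Datasets $D\sim D'$ are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in\mathcal A)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in\mathcal A)+\delta$ for all neighbors and all events $\mathcal A$. The Rényi divergence of order $\alpha$ is

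$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP)^\alpha(dQ)^{1-\alpha}.$$

We use the following standard facts (van Erven and Harremoës, 2014; Mironov, 2017). The divergence is nondecreasing in $\alpha$, additive over products, and does not increase under post-processing. For $\alpha>1$, bounds on it add under adaptive composition, and $e^{(\alpha-1)D_\alpha}$ is jointly convex. A bound $D_\alpha\le r$ for all neighbors implies $(r+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. Finally, the total variation distance satisfies

$$1-e^{-D_{1/2}/2}\le \mathrm{TV}\le\sqrt{D_{1/2}}.\tag{1}$$

We call a loss $\ell:\mathbb R^d\times\mathcal X\to\mathbb R$ *admissible* if, for every $x\in\mathcal X$ and on all of $\mathbb R^d$,

- $\ell(\cdot,x)$ is convex,
- $\ell(\cdot,x)$ is $L$-Lipschitz,
- $\nabla_w\ell(\cdot,x)$ is $\beta$-Lipschitz.

Logistic and Huber regression with bounded features are examples. The algorithm starts from a fixed $w_0$ and releases only $w_n$.

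> **Noisy SGD**
> $$w_t=w_{t-1}-\eta\big(\nabla_w\ell(w_{t-1},x_t)+\sigma Z_t\big),\qquad Z_t\overset{\text{iid}}\sim N(0,I_d).$$

Throughout, $|\cdot|$ is the Euclidean norm, $c$ and $C$ are positive absolute constants, and

$$\lambda=\frac L\sigma,\qquad b=\eta\beta\in(0,1].$$

Let $\mathcal R_\alpha(i)$ be the supremum of $D_\alpha(w_n\|w_n')$ over all admissible losses and all pairs of datasets that differ in entry $i$. Write $k=n-i+1$ for the position of that entry counted from the end. The known guarantee is the following.

**Theorem 1 (Feldman et al., 2018).** *For every $\alpha>1$, $\ \mathcal R_\alpha(i)\le 2\alpha\lambda^2/k$.*

Our main result, Theorems 2 and 5 together, says that the correct order is

$$\rho=\min\left\{\frac{\lambda^2}k,\ \ \frac{\lambda^2}n+b\lambda^2+b\lambda\sqrt{\frac dn}\right\}.\tag{2}$$

Precisely, for $\sigma\le L$, every $\alpha>1$, and all $n$, $d$ and $i$,

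$$c\,\rho\ \le\ \mathcal R_\alpha(i)\ \le\ C_\alpha\,\rho\,\log^2(2n),$$

where $C_\alpha$ depends only on $\alpha$.

The second expression in (2) does not depend on the position of the record. Its last term is at most $b\lambda^2$ when $d\sigma^2\le nL^2$. This condition is mild: the usual excess risk bound for noisy SGD has order $R\sqrt{(L^2+d\sigma^2)/n}$, where $R$ is the initial distance to a minimizer, and it beats the trivial bound $RL$ only in this range. In this range, then, every record is protected as if $\min\{n,1/(\eta\beta)\}$ noisy steps followed it, up to logarithms.

Section 3 proves the upper bound. Section 4 gives the lower bound and the optimal noise level, and shows that projections and non-convex losses each destroy the effect. Sections 5 and 6 treat multiple epochs and online data.

## 2 Related Work

Amplification via iteration has been developed through contraction coefficients (Asoodeh et al., 2020; Sordello et al., 2021), through bounds that converge as the number of iterations grows (Ye and Shokri, 2022; Altschuler and Talwar, 2022; Bok et al., 2024), and under weaker assumptions on the loss (Kong and Ribero, 2024; Chien and Li, 2024). These arguments hide an update behind the noise added with it or after it. For example, the cyclic bounds in Theorems 4.5 and 4.6 of Bok et al. (2024) contain the full cost of one unamplified step. Feldman et al. (2020) protect late records by changing the algorithm, with batches that grow toward the end. For shuffled training with visible updates, Ertan and van Dijk (2026) show that the noise can decrease only very slowly.

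For linear losses all the noise vectors add up, and every record has privacy loss at most $2\alpha\lambda^2/n$. Steinke et al. (2024) propose linear losses as a heuristic for last-iterate privacy, and note that curvature can violate it by erasing earlier noise. For one pass over admissible losses, (2) gives the size of the worst violation.

The closest mathematical result is the shift Harnack inequality of Wang (2014), in the sharp discrete-time form of Altschuler and Chewi (2024, Theorem 3.2). It shows that earlier noise hides a final translation that is independent of the trajectory. In our notation it gives $O(\alpha\lambda^2(b+1/n))$ when both versions of the last record have linear losses, and we borrow its idea of spreading a translation over earlier steps. For a general loss, the translation is a gradient at the penultimate iterate, so it depends on the same noise that is supposed to hide it. The main work of our upper bound is to control this dependence, and Section 4 shows that it has a real cost.

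Steering an adapted process to a random terminal target is a known problem in stochastic control (Bank et al., 2017). The random polytope in our lower bound is inspired by Nazarov (2003) and by the superconcentration of Gaussian maxima (Chatterjee, 2014).

## 3 Amplification for Every Record

In this section we prove a guarantee that does not depend on the index at which the datasets differ. It requires no shuffling, sampling or random stopping.

**Theorem 2.** *Let the loss be admissible and $\eta\le1/\beta$. For all $\sigma>0$, $\alpha>1$ and $1\le i\le n$,*

$$\mathcal R_\alpha(i)\le C_0\,\alpha\,\Gamma_\alpha(n),\qquad \Gamma_\alpha(n)=\frac{\lambda^2}n+b\lambda^2\log^2(2n)+b\lambda\sqrt{\frac dn}\,\log(2n)+\alpha^2b^2\lambda^2,$$

*where $C_0$ is an absolute constant.*

The last term is absorbed by the second for all orders $\alpha\le b^{-1/2}$.

We rescale by $W_t=(w_t-w_0)/(\eta\sigma)$ and change the sign of the noise. The algorithm becomes

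$$W_t=W_{t-1}-u_t(W_{t-1})+Z_t,\qquad W_0=0,\tag{3}$$

where each $u_t$ is the gradient of a convex function, is $b$-Lipschitz, and satisfies $|u_t|\le\lambda$. Conversely, every such sequence of fields comes from an admissible loss.

For a convex function $f$ with $b$-Lipschitz gradient $u$, we have (Nesterov, 2004, Theorem 2.1.5)

$$|u(x)-u(y)|^2\le 2b\,\big(f(x)-f(y)-\langle u(y),x-y\rangle\big),\tag{4}$$

$$|u(x)-u(y)|^2\le b\,\langle u(x)-u(y),x-y\rangle.\tag{5}$$

Our plan is to forecast the gradient of the last record from earlier iterates, start hiding the forecast at once, and correct it at dyadic times. Smoothness alone bounds the cost of a correction by about $b^2d$. Inequality (5) bounds it instead by the correlation between a bounded function of the current iterate and the most recent increment. We first show that all such correlations are small.

### 3.1 Correlation with Recent Increments

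For $\theta>0$ let $\Lambda_\theta(X)=\theta^{-1}\log\mathbb Ee^{\theta X}$. We say that $X$ has *type* $(\mu,v)$ if $\Lambda_\theta(X)\le\mu+\theta v^2/2$ for all $\theta>0$. If each $X_j$ has type $(\mu_j,v_j)$, then $\sum_jX_j$ has type $(\sum_j\mu_j,\sum_jv_j)$, whatever the dependence between them. This follows from Hölder's inequality with exponents $(\sum_lv_l)/v_j$.

**Lemma 3.** *Let $W$ follow (3) with arbitrary measurable fields satisfying $|u_t|\le\lambda$. Let $1\le r\le t$, and let $F:\mathbb R^d\to\mathbb R^d$ be measurable with $|F|\le1$. Then*

$$\frac1r\big\langle F(W_t),\,W_t-W_{t-r}\big\rangle\quad\text{has type}\quad\left(\sqrt{\frac{2d}t}+\lambda\log_2\frac{2t}r,\ \ \frac1{\sqrt r}\right).$$

The Cauchy–Schwarz inequality would give $\sqrt{d/r}$ in place of $\sqrt{2d/t}$. The lemma replaces the length of the window by the length of the whole history.

*Proof.* For a path $y=(y_0,\dots,y_t)$ and $1\le s\le t$, put

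$$\Psi_s(y)=\frac1s\langle F(y_t),y_t-y_{t-s}\rangle.$$

Let $P_s$ be the law of the path when the fields in the last $s$ steps are replaced by zero, so that $P_0$ is the true law. Write $\Lambda^s_\theta$ for $\Lambda_\theta$ computed under $P_s$.

*Removing the drift.* For $s<s'$, the laws $P_s$ and $P_{s'}$ differ in $s'-s$ Gaussian steps, whose means differ by at most $\lambda$. Integrating one step at a time gives, for $q>1$,

$$\mathbb E_{P_{s'}}\Big(\frac{dP_s}{dP_{s'}}\Big)^q\le \exp\Big(\frac{q(q-1)\lambda^2(s'-s)}2\Big).$$

For $0<\vartheta<\vartheta'$ and any path functional $\Psi$, Hölder's inequality with $q=\vartheta'/(\vartheta'-\vartheta)$ then yields

$$\Lambda^s_{\vartheta}(\Psi)\le\Lambda^{s'}_{\vartheta'}(\Psi)+\frac{\lambda^2(s'-s)}{2(\vartheta'-\vartheta)}.$$

Fix $\theta>0$ and choose $\vartheta=\theta+\lambda s$ and $\vartheta'=\theta+\lambda s'$. We obtain

$$\Lambda^s_{\theta+\lambda s}(\Psi)\le\Lambda^{s'}_{\theta+\lambda s'}(\Psi)+\frac\lambda2.\tag{6}$$

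*Doubling the window.* Suppose $2s\le t$. Under $P_{2s}$, the increments $U=y_t-y_{t-s}$ and $U'=y_{t-s}-y_{t-2s}$ are independent $N(0,sI)$ vectors, independent of $y_{t-2s}$. We have

$$\Psi_s=\Psi_{2s}+\Big\langle F(y_t),\frac{U-U'}{2s}\Big\rangle.$$

The vector $(U-U')/(2s)$ has law $N(0,I/(2s))$ and is independent of $(y_{t-2s},y_t)$. Integrating it out gives $\Lambda^{2s}_\vartheta(\Psi_s)\le\Lambda^{2s}_\vartheta(\Psi_{2s})+\vartheta/(4s)$. Together with (6), this shows that

$$\Lambda^s_{\theta+\lambda s}(\Psi_s)\le\Lambda^{2s}_{\theta+2\lambda s}(\Psi_{2s})+\lambda+\frac\theta{4s}.\tag{7}$$

*The longest window.* Choose $N\ge0$ so that $s=2^Nr\in(t/2,t]$. Under $P_s$ we have $\Psi_s\le|G|/\sqrt s$ for a standard Gaussian vector $G$. By Gaussian concentration, $|G|$ has type $(\sqrt d,1)$. Hence

$$\Lambda^s_{\theta+\lambda s}(\Psi_s)\le\sqrt{\frac{2d}t}+\frac\lambda2+\frac\theta{2s}.\tag{8}$$

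Now apply (6) from $0$ to $r$, then (7) $N$ times, and then (8). The result is

$$\Lambda^0_\theta(\Psi_r)\le\sqrt{\frac{2d}t}+(N+1)\lambda+\frac\theta r\Big(\sum_{j=0}^{N-1}2^{-j-2}+2^{-N-1}\Big).$$

The last bracket equals $1/2$, and $N+1\le\log_2(2t/r)$. ∎

### 3.2 Hiding the Last Gradient in Earlier Noise

The second ingredient is a standard form of the Girsanov bound.

**Lemma 4.** *Let $Z=(Z_1,\dots,Z_n)$ be independent standard Gaussian vectors. Let $a_t$ be a bounded measurable function of $Z_1,\dots,Z_{t-1}$, and suppose that $\mathcal E=\sum_t|a_t|^2$ has type $(\mu,v)$. Then $D_\alpha(Z+a\,\|\,Z)\le\alpha\mu+\alpha^3v^2$ for all $\alpha>1$.*

*Proof.* Put $M=\sum_t\langle a_t,Z_t\rangle$ and $q=\alpha-1$. The map $Z\mapsto Z+a$ can be inverted one step at a time, and the likelihood ratio evaluated at $Z+a$ is $e^{M+\mathcal E/2}$. By the Cauchy–Schwarz inequality,

$$e^{qD_\alpha}=\mathbb Ee^{qM+q\mathcal E/2}\le\big(\mathbb Ee^{2qM-2q^2\mathcal E}\big)^{1/2}\big(\mathbb Ee^{q(2q+1)\mathcal E}\big)^{1/2}.$$

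The first factor equals $1$. Thus $D_\alpha\le(\alpha-\frac12)\Lambda_\theta(\mathcal E)$ with $\theta=q(2q+1)\le2\alpha^2$. ∎

*Proof of Theorem 2.* If $i\le n/2$, Theorem 1 gives the bound $4\alpha\lambda^2/n$. If $i>n/2$, then $W_n$ is a post-processing of $W_i$, and $\Gamma_\alpha(i)\le2\Gamma_\alpha(n)$. So it suffices to treat $i=n$. Theorem 1 also covers the cases $n<4$ and $b>1/2$, which we now exclude.

Let $u_t$ and $u_t'$ be the fields for $D$ and $D'$. They agree for $t<n$. Let $W$ be the run on $D$, driven by $Z$.

*Step 1: the forecasts.* Let $m=2^J\ge2$ be the largest power of two not exceeding $\min\{n/2,1/b\}$. For $0\le j\le J$, define

$$t_j=n-2^j,\qquad V_j=(u_n'-u_n)(W_{t_j}).$$

Define shifts $h_0,\dots,h_n$ by

$$h_t=0\quad(t\le t_J),\qquad h_{t_{j-1}}=V_j\quad(1\le j\le J),\qquad h_n=V_0,$$

with linear interpolation in between. Then $|h_t|\le2\lambda$. For $t_j<t\le t_{j-1}$, the shift $h_t$ is determined at time $t_j$, and $h_n$ is determined at time $t_0=n-1$. So each $h_t$ is a function of $Z_1,\dots,Z_{t-1}$.

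*Step 2: the coupling.* Set

$$a_t=h_t-h_{t-1}+u_t'(W_{t-1}+h_{t-1})-u_t'(W_{t-1}),$$

and let $Y$ be the run on $D'$ driven by $Z+a$. If $Y_{t-1}=W_{t-1}+h_{t-1}$, then

$$Y_t=W_{t-1}-u_t'(W_{t-1})+Z_t+h_t.$$

By induction $Y_t=W_t+h_t$ for $t<n$, and the choice $h_n=V_0$ gives $Y_n=W_n$. Thus one measurable map sends $Z+a$ to the output on $D$ and sends $Z$ to the output on $D'$. By post-processing,

$$D_\alpha(W_n\|W_n')\le D_\alpha(Z+a\,\|\,Z).\tag{9}$$

*Step 3: the cost.* We have $|a_t|\le|h_t-h_{t-1}|+b|h_{t-1}|$. The interval $[t_j,t_{j-1}]$ contains $2^{j-1}$ steps, so

$$\mathcal E=\sum_t|a_t|^2\le\frac{16\lambda^2}m+8mb^2\lambda^2+4\sum_{j=0}^{J-1}2^{-j}|V_j-V_{j+1}|^2.\tag{10}$$

Let $F=(u_n+u_n')/(2\lambda)$, so that $|F|\le1$. Let $\Delta_j=W_{t_j}-W_{t_{j+1}}$, which is an increment over $2^j$ steps. Applying (5) to both $u_n$ and $u_n'$ gives

$$2^{-j}|V_j-V_{j+1}|^2\le4b\lambda\,(\xi_j+\xi_j'),$$

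where

$$\xi_j=2^{-j}\langle F(W_{t_j}),\Delta_j\rangle,\qquad\xi_j'=-2^{-j}\langle F(W_{t_{j+1}}),\Delta_j\rangle.$$

Since $t_j\ge n/2$, Lemma 3 shows that $\xi_j$ has type $(2\sqrt{d/n}+\lambda\log_2(2n),\,2^{-j/2})$. The increment $\Delta_j$ is a drift of norm at most $2^j\lambda$ plus a $N(0,2^jI)$ vector independent of $W_{t_{j+1}}$. Hence $\xi_j'$ has type $(\lambda,2^{-j/2})$.

We add these types in (10), using $1/m\le4/n+2b$, $\ mb\le1$ and $2\sum_{j\ge0}2^{-j/2}<7$. It follows that $\mathcal E$ has type $(\mu,112\,b\lambda)$ with

$$\mu=\frac{64\lambda^2}n+40b\lambda^2+16b\lambda J\Big(2\sqrt{\frac dn}+\lambda\log_2(4n)\Big).$$

Since $J\le\log_2n$, Lemma 4 and (9) complete the proof. ∎

The same proof handles $n$ steps that each average a disjoint batch of $B$ gradients. The part of the last field that depends on the differing record is then bounded by $\lambda/B$ and is $(b/B)$-Lipschitz. Defining $V_j$ and $F$ from that part alone divides the bound of Theorem 2 by $B^2$.

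## 4 Lower Bounds and the Optimal Noise Level

In Section 4.1 we show that every term in (2) is necessary. In Section 4.2 we show that Theorem 2 extends neither to projected iterates nor to non-convex losses.

### 4.1 Convex Losses

**Theorem 5.** *Let $\eta\le1/\beta$ and $\sigma\le L$, and let $\rho$ be as in (2). For all $n$, $d$ and $1\le i\le n$, we have $\mathcal R_{1/2}(i)\ge c\rho$. Consequently $\mathcal R_\alpha(i)\ge c\rho$ for every $\alpha>1$.*

The term $\lambda^2/n$ comes from linear losses. The term $b\lambda^2$ comes from earlier records that erase the noise in one direction.

The term containing $d$ has a different cause: it appears even when all other records have zero loss. In high dimension, two convex functions can have almost equal values and very different gradients. Their difference is then a statistic that the earlier noise hardly moves, but that one gradient step does move. The next lemma provides such a pair.

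**Lemma 6.** *There is an absolute constant $K\ge1$ with the following property. For every $p\ge1$ there are convex $2$-Lipschitz functions $\varphi_1,\varphi_2$ on $\mathbb R^p$, with $K\sqrt p$-Lipschitz gradients, such that $g=\varphi_1-\varphi_2$ satisfies*

$$\sup|g|\le\frac K{\sqrt p},\qquad\mathbb E|\nabla g(G)|^2\ge\frac1K\quad\text{for }G\sim N(0,I_p).$$

Lemma 6 is proved in Appendix A, and Theorem 5 in Appendix B. Combining our two bounds determines how much noise the algorithm needs.

**Corollary 7.** *Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $\eta\le1/\beta$ and*

$$\sigma^*=L\cdot\min\left\{1,\ \ \frac1{\sqrt n}+\sqrt{\eta\beta}+\eta\beta\sqrt{\frac dn}\right\}.$$

*There are constants $c',C'>0$, depending only on $(\epsilon,\delta)$, such that:*

1. *if $\sigma\ge C'\sigma^*\log(2n)$, noisy SGD is $(\epsilon,\delta)$-DP for every admissible loss;*
2. *if $\sigma\le c'\sigma^*$, it is not $(\epsilon,\delta)$-DP for some admissible loss.*

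*Proof.* Take $\alpha=1+2\log(1/\delta)/\epsilon$. For the first claim it suffices to have $\mathcal R_\alpha(i)\le\epsilon/2$ for all $i$. If $\sigma^*=L$, this follows from Theorem 1 for large $C'$. Otherwise each term of $\Gamma_\alpha(n)$ is $O(\alpha^2/C')$, and Theorem 2 applies.

For the second claim let $c'\le1/3$. Then $\lambda\ge1/c'$, and at least one of $\lambda/\sqrt n$, $\ \lambda\sqrt b$ and $\lambda b\sqrt{d/n}$ is at least $1/(3c')$. So $\rho\ge1/(3c')$ for $i=n$. By Theorem 5 and (1), the worst-case total variation tends to $1$ as $c'\to0$. But $(\epsilon,\delta)$-DP forces $\mathrm{TV}\le1-2(1-\delta)/(1+e^\epsilon)$. ∎

For fixed $\beta$ and the usual learning rate $\eta\asymp n^{-1/2}$, we get $\sigma^*\asymp Ln^{-1/4}$ in every dimension $d\le n^{3/2}$. Theorem 1 alone would require noise of order $L$.

### 4.2 Projections and Non-Convex Losses

PNSGD follows each update with the projection onto a convex set $\mathbb K$. A boundary can erase the earlier noise in a single step, even when the losses are linear.

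**Proposition 8.**

1. *Consider PNSGD on $\mathbb K=[0,\eta L]$ with $w_0=0$ and $\ell(w,x)=xw$ for $x\in\{-L,L\}$. If it is $(\epsilon,\delta)$-DP, then $\delta\ge1-e^{-\lambda^2/8}-e^{\epsilon-\lambda^2}$. If its uniformly shuffled version is $(\epsilon,\delta)$-DP, then*
$$\delta\ge\frac{1-e^{-\lambda^2/8}}n-e^{\epsilon-\lambda^2}.$$
2. *Consider unprojected noisy SGD with $n\ge2$, $\eta\le1/\beta$ and $\sigma\le L$. There is an $L$-Lipschitz, $\beta$-smooth, non-convex loss for which the last record has $D_{1/2}\ge c\min\{\lambda^2,b^2d\}$.*

The proof is in Appendix C. By the first part, for fixed $\epsilon$ and $\delta=o(1/n)$, shuffled PNSGD needs $\sigma\ge(1-o(1))L/\sqrt{\log n}$ in the worst case. This is the order of the Gaussian schedule of Sordello et al. (2021), and Corollary 7 shows that for small learning rates the projection is what forces it. By the second part, without convexity the last record gains at most a constant factor once $d\ge\lambda^2/b^2$, however long the history is.

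## 5 Multiple Epochs with and without Shuffling

We now run noisy SGD for $E$ passes over the data. For linear losses with gradients $\pm Le_1$, where $e_1$ is a unit vector, the last iterate has Rényi divergence exactly $2\alpha E\lambda^2/n$, in any order. No general guarantee can be smaller. For a fixed order, the argument of Feldman et al. (2018) gives $2\alpha\lambda^2(1+(E-1)/n)$, in which the last use of the record dominates until $E$ is of order $n$. Theorem 2 reduces that term.

**Theorem 9.** *Let the loss be admissible, $\eta\le1/\beta$ and $\alpha>1$.*

1. *If every epoch uses the same public order and only the last iterate is released, then for all neighbors*
$$D_\alpha\le\frac{4\alpha(E-1)\lambda^2}n+C\alpha\,\Gamma_\alpha(n).$$
2. *Suppose that every epoch uses a fresh, secret, uniform permutation, and that the iterate is released after every epoch. If $C_0\alpha^2\Gamma_\alpha(n)\le1$, then for all neighbors*
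$$D_\alpha\le\frac{4\alpha E\lambda^2(1+\log n)}n.$$

*Proof.* For the first claim, cut the run $\lfloor n/2\rfloor$ steps after each of the first $E-1$ uses of the differing record. Each resulting segment uses that record once. Given its starting point, each of the first $E-1$ segments costs at most $4\alpha\lambda^2/n$ by Theorem 1. The last segment has length between $n/2$ and $2n$, so it costs at most $C\alpha\Gamma_\alpha(n)$ by Theorem 2. Composing over the endpoints of the segments gives the claim.

For the second claim we average over the position of the differing record, as Sordello et al. (2021) do. Theorem 2 ensures that $(\alpha-1)\mathcal R_\alpha(i)\le1$ for every $i$. Joint convexity, the inequality $e^x\le1+2x$ on $[0,1]$, and Theorem 1 give, for one epoch from any starting point,

$$e^{(\alpha-1)D_\alpha}\le\frac1n\sum_{i=1}^ne^{(\alpha-1)\mathcal R_\alpha(i)}\le1+\frac{2(\alpha-1)}n\sum_{k=1}^n\frac{2\alpha\lambda^2}k.$$

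Taking logarithms and composing over epochs completes the proof. ∎

Suppose that $d\sigma^2\le nL^2$ and $\alpha\le b^{-1/2}$. Then the first bound is within a constant factor of the value for linear losses as soon as $\eta\beta\log^2(2n)\le E/n$. For such learning rates, shuffling can improve the worst-case Rényi guarantee of the last iterate by at most a constant factor.

## 6 Online Results with Polynomially Decaying Noise

We finally let the records arrive in an unbounded stream, with learning rate $\eta_t$ and noise level $\sigma_t$ at step $t$. The schedule does not depend on a horizon, and the guarantee includes the record processed just before a release.

**Theorem 10.** *Let the loss be admissible. Let $\eta_t\le1/\beta$ be positive and nonincreasing with $\eta_t\le2\eta_{2t}$, and write $b_t=\beta\eta_t$. Given $\epsilon>0$ and $\delta\in(0,1)$, put $\alpha=1+2\log(1/\delta)/\epsilon$ and $\rho_0=\epsilon/(2\alpha)$. Run unprojected noisy SGD with*

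$$\sigma_t=C_1L\left[\log(2t)\sqrt{\frac{b_t+1/t}{\rho_0}}+\frac{b_t\log(2t)}{\rho_0}\sqrt{\frac dt}+\frac{\alpha b_t}{\sqrt{\rho_0}}\right],\tag{11}$$

*where $C_1$ is a sufficiently large absolute constant. Then, for any deterministic times with $n_{j+1}\ge2n_j$, the whole sequence $(w_{n_1},w_{n_2},\dots)$ is $(\epsilon,\delta)$-DP. In particular, this holds for a single release at any fixed time.*

*Proof.* Put $n_0=0$ and let the streams differ at an index $i\in(n_{j-1},n_j]$. Define

$$t_-=\max\{n_{j-1},\lfloor i/2\rfloor\},\qquad t_+=\min\{n_j,2i\}.$$

The window $(t_-,t_+]$ contains $i$, has length between $i/2$ and $2i$, and contains no release before its endpoint. The trajectory up to $t_-$ has the same law under both streams, and all later releases are post-processings of $w_{t_+}$. It therefore suffices to bound the divergence of $w_{t_+}$ given the trajectory up to $t_-$.

Inside the window we have $\eta_i/2\le\eta_t\le2\eta_i$ and $\log(2t)\ge\frac12\log(2i)$, so $\sigma_t\ge\sigma_i/6$. Put $s=\eta_i\sigma_i/12$. We can then write $\eta_t\sigma_tZ_t=sZ_t'+\zeta_t$, where the $Z_t'$ are standard Gaussian and the $\zeta_t$ are independent Gaussian vectors.

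Condition on the $\zeta_t$. After translating the iterates by their partial sums and dividing by $s$, the window is an instance of (3). Its fields are gradients of convex functions, are bounded by $24L/\sigma_i$, and are $\min\{1,2b_i\}$-Lipschitz. Theorem 2 bounds the conditional divergence by

$$C\alpha\left[\frac{L^2}{\sigma_i^2}\Big(\frac1i+b_i\log^2(2i)+\alpha^2b_i^2\Big)+\frac{Lb_i}{\sigma_i}\sqrt{\frac di}\,\log(2i)\right].$$

By (11), this is at most $\alpha\rho_0=\epsilon/2$ when $C_1$ is large. Joint convexity removes the conditioning, and the choice of $\alpha$ gives $(\epsilon,\delta)$-DP. ∎

With the other parameters fixed, $\eta_t\propto t^{-1/2}$ gives $\sigma_t=O(t^{-1/4}\log t)$. The dimension enters only through a term of order $\sqrt d\,\log t/t$. The choice $\eta_t\propto1/t$ gives $\sigma_t=O(t^{-1/2}\log t)$.

## 7 Conclusion

For unprojected noisy SGD on convex, Lipschitz and smooth losses, the noise on both sides of a record contributes to its privacy. In the regime $\sigma\le L$, we determined the worst-case loss of every record, at each fixed Rényi order, up to a factor $O(\log^2n)$. The bound is free of the dimension whenever $d\sigma^2\le nL^2$. With polynomially decaying learning rates, it allows polynomially decaying noise in the online setting with one guarantee for all records.

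We have not determined the exact logarithmic factors or the sharp dependence on the Rényi order. The effect itself is lost, in the worst case, under projection or without convexity.

## A Proof of Lemma 6

For a finite set $\Theta\subset\mathbb R^p$ with at least two points, let $\operatorname{gap}(x)$ be the difference between the two largest values of $\langle y,x\rangle$ over $y\in\Theta$. We first find $\Theta$ and $\tau\in[c/\sqrt p,\,C/\sqrt p]$ such that

$$0.9\le|y|^2\le1.1\quad\text{and}\quad\langle y,y'\rangle\le0.1\qquad\text{for all distinct }y,y'\in\Theta,\tag{12}$$

$$\mathbb P\big(3\tau\le\operatorname{gap}(G)\le4\tau\big)\ge c.\tag{13}$$

Draw $M=\lceil e^{c_0p}\rceil$ independent points from $N(0,I_p/p)$, and set $\tau=(2\log M)^{-1/2}$. Each condition in (12) fails with probability at most $2e^{-cp}$. For a small absolute constant $c_0$, a union bound shows that (12) holds with probability tending to $1$ as $p\to\infty$.

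Given $G$, the values $\langle y,G\rangle$ are independent $N(0,|G|^2/p)$, and $|G|^2/p\to1$ in probability. The gap between the two largest of $M$ independent standard normals, multiplied by $\sqrt{2\log M}$, converges in law to a standard exponential (Leadbetter et al., 1983, Chapters 1 and 2). So the probability in (13), averaged over $\Theta$, tends to $e^{-3}-e^{-4}>0$. For all $p$ above an absolute constant, some realization therefore satisfies both (12) and (13). For the finitely many remaining $p$, take $\Theta=\{e_1,-e_1\}$ and $\tau=1$.

Let $H(x)=\max_{y\in\Theta}\langle y,x\rangle$, and for $r>0$ define its Moreau envelope

$$H_r(x)=\max_{v\in\operatorname{conv}\Theta}\Big(\langle v,x\rangle-\frac r2|v|^2\Big).$$

This function is convex and satisfies $H-0.55\,r\le H_r\le H$. Its gradient is the maximizer $v$, which is the projection of $x/r$ onto $\operatorname{conv}\Theta$. The gradient is thus $(1/r)$-Lipschitz, has norm at most $\sqrt{1.1}$, and is the unique point of $\operatorname{conv}\Theta$ with

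$$\langle x/r-v,\,y-v\rangle\le0\qquad\text{for all }y\in\Theta.\tag{14}$$

Take $\varphi_1=H_\tau$ and $\varphi_2=H_{10\tau}$. Only the lower bound on $\mathbb E|\nabla g(G)|^2$ remains to be checked.

Suppose that $3\tau\le\operatorname{gap}(x)\le4\tau$, and let $y_1,y_2$ attain the largest and second largest values. For every $y\ne y_1$ in $\Theta$,

$$\langle x/\tau-y_1,\,y-y_1\rangle\le-3+2.2<0,$$

so $\nabla\varphi_1(x)=y_1$. For $v=\nabla\varphi_2(x)$, applying (14) with $y=y_2$ gives

$$\langle v,v-y_2\rangle\le\frac{\langle x,v-y_2\rangle}{10\tau}\le\frac{\operatorname{gap}(x)}{10\tau}\le0.4.$$

If $|v-y_1|\le0.1$, then (12) would give

$$\langle v,v-y_2\rangle\ge|y_1|^2-\langle y_1,y_2\rangle-0.1\,|2y_1-y_2|\ge0.8-0.3\sqrt{1.1}>0.4,$$

a contradiction. Hence $|\nabla g(x)|>0.1$ on the event in (13), which proves the lemma. ∎

## B Proof of Theorem 5

We work with the recursion (3), where now $\lambda\ge1$. All fields after step $i$ are zero. We have $\rho\le\rho_1+\rho_2$, where

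$$\rho_1=\min\Big\{\frac{\lambda^2}k,\ \frac{\lambda^2}n+b\lambda^2\Big\},\qquad\rho_2=\min\Big\{\frac{\lambda^2}k,\ b\lambda\sqrt{\frac dn}\Big\}.$$

It suffices to prove a lower bound of each order.

### B.1 The bound $\rho_1$

We use only the first coordinate. We claim that the fields before step $i$ can be chosen so that $W_{i-1}$ is symmetric and

$$\log\mathbb E\cosh(\theta W_{i-1})\le C\theta^2\min\{n,1/b\}\qquad\text{for }0\le\theta\le\lambda/2.\tag{15}$$

If $n\le1/b$, zero fields suffice. Otherwise let $b_0=b/4$ and use the Huber gradient $u(x)=\operatorname{sign}(x)\min\{b_0|x|,\lambda\}$. Write $\psi(x)=x-u(x)$.

First let $\sqrt{b_0}\le\theta\le\lambda/2$. This range is nonempty because $b\le1\le\lambda$. Put $R=3\theta/b_0$. If $|x|\ge R$, then $|\psi(x)|\le|x|-2\theta$ and $\theta(|x|-2\theta)\ge\theta^2/b_0\ge1$. The derivative of $y\mapsto\log\cosh(\theta y)$ is at least $\theta/2$ when $\theta y\ge1$, so

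$$\cosh(\theta\psi(x))\le e^{-\theta^2}\cosh(\theta x).$$

If $|x|<R$, then $\cosh(\theta\psi(x))\le\cosh(\theta x)\le e^{\theta R}$. In both cases,

$$\cosh(\theta\psi(x))\le e^{-\theta^2}\cosh(\theta x)+(1-e^{-\theta^2})e^{\theta R}.$$

Therefore $M_t=\mathbb E\cosh(\theta W_t)$ satisfies

$$M_t\le e^{-\theta^2/2}M_{t-1}+e^{\theta^2/2}(1-e^{-\theta^2})e^{\theta R}.$$

By induction, $M_t\le(1+e^{\theta^2/2})e^{\theta R}\le e^{4\theta^2/b_0}$.

For $\theta<\sqrt{b_0}$, we use $\cosh(sy)-1\le s^2(\cosh y-1)$ for $s\in[0,1]$, together with the bound at $\sqrt{b_0}$. This gives $M_t\le1+e^4\theta^2/b_0$ and proves (15).

At step $i$, use the field $0$ for one dataset and the constant field $-\lambda$ for the other. The outputs have the laws $P$ of $X$ and $Q$ of $X+\lambda$, where $X$ is $W_{i-1}$ plus an independent $N(0,k)$ variable. Put $T=k+\min\{n,1/b\}$. The Cauchy–Schwarz inequality gives $(\int\sqrt{dP\,dQ})^2\le\mathbb E_Pe^{\theta x}\,\mathbb E_Qe^{-\theta x}$. By symmetry and (15),

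$$D_{1/2}(P\|Q)\ge\theta\lambda-C\theta^2T\qquad\text{for }0\le\theta\le\lambda/2,$$

where we may assume $C\ge1$. The choice $\theta=\lambda/(2CT)$ yields $D_{1/2}\ge\lambda^2/(4CT)\ge c\rho_1$.

### B.2 The bound $\rho_2$

*One block.* Take $\varphi_1,\varphi_2$ and $g$ from Lemma 6. For independent $G,G'\sim N(0,I_p)$ and $a,\kappa>0$, let

$$Y_j=G-a\nabla\varphi_j(G)+\kappa G',\qquad j=1,2.$$

We claim that, for a small absolute constant $c_1\le1$,

$$a\sqrt p\le c_1\ \text{ and }\ \kappa\sqrt p\le c_1\quad\Longrightarrow\quad\mathrm{TV}(Y_1,Y_2)\ge\frac{a\sqrt p}{4K^2}.\tag{16}$$

Apply (4) at the points $G+\kappa G'$ and $G$. The linear term has mean zero, and $G+\kappa G'$ has the law of $\sqrt{1+\kappa^2}\,G$. Since $\varphi_j$ is $2$-Lipschitz,

$$\mathbb E|\nabla\varphi_j(G+\kappa G')-\nabla\varphi_j(G)|^2\le2K\sqrt p\ \mathbb E\big[\varphi_j(\sqrt{1+\kappa^2}\,G)-\varphi_j(G)\big]\le2Kp\kappa^2.$$

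Hence $\mathbb E|\nabla g(G+\kappa G')-\nabla g(G)|\le2\kappa\sqrt{2Kp}$.

We have $Y_2-Y_1=a\nabla g(G)$, and every point between $Y_1$ and $Y_2$ lies within $2a$ of $G+\kappa G'$. Moreover, $|\nabla g|\le4$ and $\nabla g$ is $2K\sqrt p$-Lipschitz. Integrating $\nabla g$ along the segment gives

$$\mathbb Eg(Y_2)-\mathbb Eg(Y_1)\ge a\Big(\frac1K-8\kappa\sqrt{2Kp}-16Ka\sqrt p\Big)\ge\frac a{2K}$$

when $c_1$ is small. Since $|g|\le K/\sqrt p$, this proves (16).

*Many blocks.* If $k>n/2$, or $\rho_2<b^2$, or $\rho_2<2\lambda^2/(c_1^2n)$, then $\rho_2\le C\rho_1$ and Section B.1 already gives the result. We exclude these three cases. Put $S^2=i-1=n-k\in[n/2,n]$ and

$$p=\Big\lfloor\frac{c_1^2\rho_2S^2}{\lambda^2}\Big\rfloor\ge1,\qquad q=\Big\lfloor\frac{\rho_2}{b^2}\Big\rfloor\ge1,\qquad a=\frac{c_2b}{\sqrt p},\qquad\kappa=\frac{\sqrt k}S,$$

where $c_2=\min\{c_1/3,1/K\}$.

Since $pq\le\rho_2^2n/(b^2\lambda^2)\le d$, we can choose $q$ disjoint blocks $x^{(1)},\dots,x^{(q)}$ of $p$ coordinates each. Let all fields before step $i$ be zero. At step $i$, the two datasets use the gradients of

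$$f_j(x)=aS^2\sum_{l=1}^q\varphi_j\big(x^{(l)}/S\big),\qquad j=1,2.$$

These functions are convex, and their gradients have Lipschitz constant at most $aK\sqrt p\le b$. Using $p\ge c_1^2\rho_2S^2/(2\lambda^2)$, we also have

$$|\nabla f_j|^2\le4a^2S^2q\le\frac{4c_2^2\rho_2S^2}p\le\frac{8c_2^2}{c_1^2}\lambda^2\le\lambda^2.$$

So both fields are allowed in (3).

Under dataset $j$, the blocks of $W_n/S$ are $q$ independent copies of $Y_j$. The conditions in (16) hold, because $a\sqrt p\le c_2$ and $\kappa^2p\le c_1^2\rho_2k/\lambda^2\le c_1^2$. By additivity and (1),

$$D_{1/2}\ge q\Big(\frac{c_2b}{4K^2}\Big)^2\ge c\rho_2.\qquad∎$$

## C Proof of Proposition 8

*Part 1.* After rescaling, the iterates lie in $[0,\lambda]$. If all records equal $L$, then

$$W_n\le\max_{0\le j\le n}\ \sum_{t=n-j+1}^n(Z_t-\lambda).$$

Since $\mathbb Ee^{2\lambda(Z_t-\lambda)}=1$, Doob's maximal inequality gives $\mathbb P(W_n>\lambda/2)\le e^{-\lambda^2}$.

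Now change one record to $-L$. If it is processed last, then $W_n>\lambda/2$ whenever $Z_n>-\lambda/2$, which has probability at least $1-e^{-\lambda^2/8}$. After shuffling, that record is last with probability $1/n$. Both claims follow from the definition of DP applied to the event $\{W_n>\lambda/2\}$.

*Part 2.* In (3), let the first $n-1$ fields be zero and put $q=\min\{d,\lfloor\lambda^2/b^2\rfloor\}$. At the last step, compare the zero field with the gradient of $b\sum_{l\le q}\cos x_l$. This gradient is $b$-Lipschitz and has norm at most $b\sqrt q\le\lambda$.

In each of the first $q$ coordinates, the outputs are $X+Z$ and $X+b\sin X+Z$, with independent $X\sim N(0,n-1)$ and $Z\sim N(0,1)$. For $b\le1$, Taylor's theorem gives $\cos(x+b\sin x)\le\cos x-\frac b2\sin^2x$. Also $\mathbb E\sin^2X\ge0.4$. Therefore

$$\mathbb E\cos(X+Z)-\mathbb E\cos(X+b\sin X+Z)\ge0.2\,e^{-1/2}\,b,$$

and each coordinate has total variation at least $b/20$. The coordinates are independent, so (1) gives

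$$D_{1/2}\ge\frac{qb^2}{400}\ge\frac{\min\{\lambda^2,b^2d\}}{800}.\qquad∎$$
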